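# Limits of data augmentation for the Normal-Gamma Bayesian shrinkage model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors arising from Bayesian shrinkage models are usually sampled by introducing latent variables that make the regression coefficients conditionally Gaussian. For the Normal-Gamma model, Zhang and Khare showed that the resulting two-block Gibbs sampler is trace class exactly when the shape parameter $a$ exceeds $1/2$. We ask whether other latent variables could do better. We prove that a data augmentation algorithm with log-concave conditional densities, for any target, can be trace class only if the target density is bounded. Hence no such algorithm improves on the threshold $1/2$. For $a<1/2$ none is even compact, and all have relaxation time at least of order $a^{-2}$. We then show that the two-block sampler is optimal in several exact senses among all augmentations with Normal-Inverse-Gamma conditionals. It has the smallest essential norm for every data set. For orthogonal designs it has the smallest lag-one autocorrelation of each coefficient, and it has the best convergence rate if, in addition, the response is orthogonal to the predictors. Finally, we give a sandwich chain that escapes these restrictions and is trace class for every $a>0$.

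## 1. Introduction

Regression problems with many predictors are often handled by giving the coefficients a prior that concentrates near zero. Most such priors are scale mixtures of normals, and the mixing variables lead directly to a Gibbs sampler. A leading example is the Normal-Gamma model of Griffin and Brown [9]:

$$
\begin{aligned}
Y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n), &\qquad \beta\mid\sigma^2,\tau&\sim N_p(0,\sigma^2D_\tau),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi), & \tau_j&\overset{iid}{\sim}\text{Gamma}(a,b).
\end{aligned}
$$

Here $D_\tau=\operatorname{diag}(\tau_1,\dots,\tau_p)$. We assume $a,b,\xi>0$ and $\alpha\ge0$. The case $a=1$ is the Bayesian lasso [19], and smaller values of $a$ shrink more strongly near zero. An iteration of the two-block Gibbs sampler has two steps.

- Sample $\tau$ given $(\beta,\sigma^2,Y)$.
- Sample $(\beta,\sigma^2)$ jointly given $(\tau,Y)$.

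Rajaratnam et al. [21] proved that its Markov operator is trace class when $a=1$. Zhang and Khare [22, Theorem 1] proved that, for all $n$ and $p$, it is trace class if and only if $a>1/2$. The same sufficient condition appears in recent work on a wider class of latent models [2]. The property implies geometric ergodicity, and it is required by the methods in [4, 20] for estimating the spectrum. For smaller $a$, Gibbs samplers for this prior have been studied by drift and minorization [17, 18].

Each of these results concerns a fixed choice of latent variables. But the posterior can be written as a mixture of tractable laws in many ways, and each way gives a data augmentation (DA) algorithm. Our aim is to decide **whether any other choice can beat $\tau$**. We allow arbitrary latent spaces and arbitrary dependence on the data. We restrict only the law of the parameters given the latent variable, which must be either log-concave or, more narrowly, of conjugate form. The results are as follows.

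- For any target, a trace class DA algorithm with log-concave conditionals forces the target density to be bounded (Theorem 1). The Normal-Gamma posterior is unbounded when $a\le1/2$, so the threshold of [22] holds for this entire class (Theorem 2).
- For $a<1/2$, every conjugate DA algorithm has essential norm, and hence convergence rate, at least $\Gamma(\frac{1-a}{2})^2/\{\sqrt\pi\,\Gamma(\frac12-a)\}$. The essential norm of the two-block sampler attains this bound for all data (Theorem 3).
- For all $a$ and all data, $\tau$ leaves each standardized coefficient the largest mean conditional variance possible in the conjugate class. For orthogonal designs it minimizes the lag-one autocorrelation of each $\beta_j$ (Theorem 4). If also $X^TY=0$, it minimizes the convergence rate (Theorem 5).

Existing comparisons treat nested augmentations [13], families indexed by a working parameter [16], or extra steps inserted into a given algorithm [10, 12]. They do not compare unrelated mixture representations. The closest analogue we know of comes from optimization: certain quadratic majorizers of even functions are the sharpest possible [6], including the one associated with Pólya-Gamma augmentation [1]. Theorems 4 and 5 can be viewed as counterparts for sampling.

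Section 2 sets up the densities and operators. Sections 3 and 4 treat log-concave and conjugate augmentations respectively. Section 5 constructs the sandwich chain, and Section 6 gives examples. Four one-dimensional inequalities are proved in the Appendix.

## 2. Form of the densities and operators

From now on we condition on $Y$. Let $x_j$ be the $j$th column of $X$, let $\nu=n+2\alpha\ge1$, and let $N,N'$ denote independent standard normal variables. As in [19], we use the coordinates

$$\theta=(\gamma,\eta)=(\beta/\sigma,\ 1/\sigma).$$

This change of variables does not affect spectral properties. If $g$ is the Gamma$(a,b)$ density, the posterior density is

$$
\pi(\gamma,\eta)\propto\eta^{\nu-1}e^{-\xi\eta^2-\|\eta Y-X\gamma\|^2/2}\prod_{j=1}^p\pi_0(\gamma_j),
\qquad
\pi_0(x)=\int_0^\infty\frac{e^{-x^2/(2t)}}{\sqrt{2\pi t}}\,g(t)\,dt. \tag{1}
$$

The Normal-Inverse-Gamma law $\mathrm{NIG}(m,Q,k,\zeta)$ is defined by $\zeta\eta^2\sim\chi^2_k$ and $\gamma\mid\eta\sim N_p(\eta m,Q^{-1})$. Its density is proportional to

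$$\eta^{k-1}\exp\{-\zeta\eta^2/2-(\gamma-\eta m)^TQ(\gamma-\eta m)/2\}, \tag{2}$$

which is log-concave when $k\ge1$. The two-block sampler uses the following conditional laws.

- Given $\tau$, the law of $\theta$ is NIG with $Q=A_\tau:=X^TX+D_\tau^{-1}$, $m=A_\tau^{-1}X^TY$, $k=\nu$ and $\zeta=2\xi+Y^T(I-XA_\tau^{-1}X^T)Y$.
- Given $\theta$, the $\tau_j$ are independent with densities proportional to $t^{a-3/2}e^{-bt-\gamma_j^2/(2t)}$.

With $\mathcal K$ the modified Bessel function of the second kind, the latter gives

$$
E(\tau_j^{\,r}\mid\theta)=\Big(\frac{|\gamma_j|}{\sqrt{2b}}\Big)^{r}\,
\frac{\mathcal K_{a-1/2+r}(\sqrt{2b}\,|\gamma_j|)}{\mathcal K_{a-1/2}(\sqrt{2b}\,|\gamma_j|)},\qquad r\in\mathbb R. \tag{3}
$$

An *augmentation* is a random element $Z$ of a standard Borel space, jointly distributed with $\theta\sim\pi$. We consider two classes.

- $Z$ is *log-concave* if $\theta$ given $Z=z$ has a log-concave density $q_z$.
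- $Z$ is *conjugate* if $q_z$ has the form (2), where $m$, $Q$, $\zeta$ and $k\ge1$ are arbitrary measurable functions of $z$.

Every conjugate augmentation is log-concave, and $\tau$ is conjugate.

The DA chain draws $Z$ given $\theta$ and then $\theta$ given $Z$. Its operator on $L^2(\pi)$ is $K_Z=P^*P$, where $Pf=E(f\mid Z)$. In particular, $K_\tau$ is the two-block operator. We have

$$
\langle f,K_Zf\rangle=E\{E(f\mid Z)^2\},\qquad
\operatorname{tr}K_Z=\|P\|_{HS}^2=E\int\frac{q_Z^2}{\pi}. \tag{4}
$$

The stationary lag-one autocorrelation of $f$ is $\operatorname{ac}_Z(f)=\operatorname{var}E(f\mid Z)/\operatorname{var}f$. The $L^2$ convergence rate is $\lambda(K_Z)=\sup_f\operatorname{ac}_Z(f)$, and the relaxation time is $1/\{1-\lambda(K_Z)\}$. The essential norm $\|K_Z\|_e$ is the distance from $K_Z$ to the compact operators. It is the top of the essential spectrum, and $\lambda(K_Z)\ge\|K_Z\|_e$.

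**Lemma 2.1.** *Let $a<1/2$, and let $c$ be continuous on $(0,1/2)$. Suppose that, for each $0<r<a$,*

$$\{E(|\gamma_1|^{-r}\mid Z)\}^2\ge c(r)\,E(|\gamma_1|^{-2r}\mid Z)\quad\text{a.s.}$$

*Then $\|K_Z\|_e\ge c(a)$.*

*Proof.* By (1), the density of $\gamma_1$ is $\pi_0$ times a bounded, continuous, strictly positive function. Under $\pi_0$, the moment of order $-2r$ is $E|N|^{-2r}\int t^{-r}g(t)\,dt$. Hence $E|\gamma_1|^{-2r}<\infty$ exactly when $r<a$.

Let $f_r$ be $|\gamma_1|^{-r}$ normalized in $L^2(\pi)$. By (4), $\langle f_r,K_Zf_r\rangle\ge c(r)$. As $r\uparrow a$, the $L^2$ norm of $|\gamma_1|^{-r}$ diverges, while its $L^1$ norm stays below $1+E|\gamma_1|^{-a}<\infty$. So $f_r\to0$ weakly, and $\|Cf_r\|\to0$ for every compact $C$. It follows that $\|K_Z-C\|\ge c(a)$. $\square$

## 3. Properties of log-concave augmentations

We begin with a necessary condition for the trace class property that holds for any target.

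**Theorem 1.** *Let $\pi$ be any probability density on $\mathbb R^d$, and let $Z$ be an augmentation with log-concave conditional densities $q_z$. If $K_Z$ is trace class, then $E(\sup q_Z)<\infty$. In particular, $\pi=Eq_Z$ is bounded.*

*Proof.* Write $h(z)=\sup q_z$, which is finite by log-concavity. Put

$$H=h(Z),\qquad F(t)=E\min(H,t).$$

We first bound the trace from below in terms of $H$ alone. Log-concavity gives $q_z(\frac{x+y}2)^2\ge q_z(x)q_z(y)$. Integrating over $x$ and taking the supremum over $y$, we get

$$\int q_z^2\ge2^{-d}h(z). \tag{5}$$

Also, $\int q_zq_{z'}\le\min\{h(z),h(z')\}$. Averaging over $z'$ gives $\int q_z\pi\le F(h(z))$. For almost every $z$, $q_z$ vanishes almost everywhere on $\{\pi=0\}$, so the Cauchy–Schwarz inequality yields

$$
4^{-d}h(z)^2\le\int\frac{q_z^2}{\pi}\int q_z^2\pi\le h(z)F(h(z))\int\frac{q_z^2}{\pi}.
$$

By (4),

$$E\,\frac{H}{F(H)}\le4^d\operatorname{tr}K_Z<\infty. \tag{6}$$

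The remaining step is a version of the Abel–Dini theorem on divergent series. The function $F(t)$ is nondecreasing and $F(t)/t$ is nonincreasing. Considering $H\le t$ and $H>t$ separately, we find

$$\frac{\min(H,t)}{F(t)}\le\frac{H}{F(H)}\qquad\text{for all }t>0.$$

The left side has expectation $1$. If $EH=\infty$, then $F(t)\to\infty$, so the left side tends to $0$ pointwise as $t\to\infty$. In view of (6), this contradicts dominated convergence. $\square$

We now return to the Normal-Gamma posterior.

**Theorem 2.** *The following hold for all $n$, $p$, $X$ and $Y$.*

*(i) A log-concave augmentation with a trace class operator exists if and only if $a>1/2$.*

*(ii) If $a<1/2$, every log-concave augmentation satisfies*

$$\|K_Z\|_e\ge\frac{1-2a}{1-2a+27a^2}.$$

*Thus $K_Z$ is not compact, and its relaxation time is at least $1+(1-2a)/(27a^2)$.*

*Proof.* If $a>1/2$, then $K_\tau$ is trace class by [22, Theorem 1]. If $a\le1/2$, monotone convergence gives $\pi_0(x)\to\int(2\pi t)^{-1/2}g(t)\,dt=\infty$ as $x\to0$. The density (1) is then not essentially bounded, and Theorem 1 applies. This proves (i).

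Marginals of log-concave densities are log-concave. Part (ii) therefore follows from Lemma 2.1 and Proposition A1, applied to $\gamma_1$ given $Z$. $\square$

## 4. Properties of conjugate augmentations

Within the conjugate class we obtain exact bounds, and the two-block sampler attains them. Define

$$
\rho(r)=\frac{(E|N|^{-r})^2}{E|N|^{-2r}}=\frac{\Gamma(\frac{1-r}2)^2}{\sqrt\pi\,\Gamma(\frac12-r)}\quad\text{for }0<r<\tfrac12,
\qquad\rho(r)=0\quad\text{for }r\ge\tfrac12 .
$$

**Theorem 3.** *For all $a$, $n$, $p$, $X$ and $Y$, and every conjugate augmentation $Z$,*

$$\lambda(K_Z)\ge\|K_Z\|_e\ge\|K_\tau\|_e=\rho(a).$$

*Proof.* We first show that $\|K_Z\|_e\ge\rho(a)$ for every conjugate $Z$, which is the main point. We then check that $\|K_\tau\|_e\le\rho(a)$, using a drift function of the kind introduced by Pal and Khare [18].

**Step 1: The lower bound.** We may assume $a<1/2$. For $0<r<a$, let

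$$\Delta(x,y)=(xy)^{-r}-\tfrac12\rho(r)\,(x^{-2r}+y^{-2r}).$$

By the definition of $\rho$, we have $E\Delta(s|N|,s|N'|)=0$ for all $s>0$. The sign of $\Delta(R\cos t,R\sin t)$ is that of $1-\rho(r)\cosh(r\log\tan t)$. This increases from $-\infty$ to $1-\rho(r)>0$ on $(0,\pi/4]$. So $\Delta$ satisfies the conditions of Proposition A3.

By Proposition A2, the density of $|\gamma_1|$ given $Z$ lies in the class $\mathcal S$ defined in the Appendix. Proposition A3 therefore gives

$$\{E(|\gamma_1|^{-r}\mid Z)\}^2\ge\rho(r)\,E(|\gamma_1|^{-2r}\mid Z).$$

Lemma 2.1 now yields $\|K_Z\|_e\ge\rho(a)$.

**Step 2: A drift inequality.** For $a>1/2$ the operator $K_\tau$ is trace class, so assume $a\le1/2$. This operator is self-adjoint and its range consists of functions of $\gamma$. We may therefore restrict it to such functions. Let

$$V(\gamma)=\sum_j(|\gamma_j|^{-a}+\gamma_j^2).$$

Given $(\tau,\eta)$, the variable $\gamma_j$ is normal with variance $(A_\tau^{-1})_{jj}\ge(\|x_j\|^2+1/\tau_j)^{-1}$. For fixed variance, a negative absolute moment of a normal variable is largest when the mean is zero. Hence

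$$E(|\gamma_j|^{-a}\mid\tau)\le E|N|^{-a}\,(\tau_j^{-a/2}+\|x_j\|^a).$$

Given $\tau$, the quantity $\gamma^TD_\tau^{-1}\gamma+\|\eta Y-X\gamma\|^2+2\xi\eta^2$ has the $\chi^2_{\nu+p}$ law. Hence $E(\|\gamma\|^2\mid\tau)\le(\nu+p)\sum_j\tau_j$.

We next use (3) and standard facts about Bessel functions. We have $\mathcal K_{-v}=\mathcal K_v$. As $y\to0$, $\mathcal K_v(y)\sim2^{v-1}\Gamma(v)y^{-v}$ for $v>0$, and $\mathcal K_0(y)\sim-\log y$. As $y\to\infty$, $\mathcal K_v(y)/\mathcal K_{v'}(y)\to1$. Since $E|N|^{-a}=2^{-a/2}\Gamma(\frac{1-a}2)/\sqrt\pi$, it follows that

$$E|N|^{-a}\,E(\tau_j^{-a/2}\mid\theta)=\{\rho(a)+o(1)\}\,|\gamma_j|^{-a}\qquad\text{as }\gamma_j\to0.$$

The left side is bounded outside any neighbourhood of $\gamma_j=0$, and $E(\tau_j\mid\theta)\le C(1+|\gamma_j|)$. So for each $\epsilon>0$ there is a constant $C_\epsilon$ with

$$K_\tau V\le(\rho(a)+\epsilon)V+C_\epsilon. \tag{7}$$

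**Step 3: The upper bound.** Let $B=\{V\le C_\epsilon/\epsilon\}$. This is a compact set on which no coordinate vanishes. Let $f$ vanish on $B$, and let $\gamma,\gamma'$ be consecutive stationary states. By reversibility, the AM–GM inequality and (7),

$$
\langle f,K_\tau f\rangle=E f(\gamma)f(\gamma')\le E\Big\{f(\gamma)^2\frac{V(\gamma')}{V(\gamma)}\Big\}\le(\rho(a)+2\epsilon)\|f\|^2 .
$$

Thus $\|1_{B^c}K_\tau1_{B^c}\|\le\rho(a)+2\epsilon$.

Let $\bar q_\tau$ be the density of $\gamma$ given $\tau$. By Hadamard's inequality, $\bar q_\tau\le|A_\tau|^{1/2}\le\prod_j(\|x_j\|+\tau_j^{-1/2})$. Therefore

$$
\|P1_B\|_{HS}^2=\int_BE\{\bar q_\tau(\gamma)\mid\gamma\}\,d\gamma\le\int_B\prod_j\{\|x_j\|+E(\tau_j^{-1/2}\mid\gamma)\}\,d\gamma,
$$

which is finite by (3). So $K_\tau-1_{B^c}K_\tau1_{B^c}$ is compact, and $\|K_\tau\|_e\le\rho(a)+2\epsilon$. Now let $\epsilon\to0$. $\square$

A DA chain moves further when the latent variable leaves more variance in the parameters; this is the basis of the criteria in [13, 16]. For a conjugate augmentation, $1/Q_{jj}$ is the variance of $\gamma_j$ given $Z$ and the other parameters.

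**Theorem 4.** *Let $a>0$, and let $Z$ be a conjugate augmentation.*

*(i) For all $X$, $Y$ and $j$, we have $E\{1/Q_{jj}(Z)\}\le E\{1/(A_\tau)_{jj}\}$. If equality holds for every $j$, then $\operatorname{ac}_Z(f)\ge\operatorname{ac}_\tau(f)$ for every nonconstant $f\in L^2(\pi)$.*

*(ii) Suppose that $\nu>2$, so that $\beta_j\in L^2(\pi)$, and that $x_j$ is orthogonal to the other columns of $X$. Then $\operatorname{ac}_Z(\beta_j)\ge\operatorname{ac}_\tau(\beta_j)$ for every $Y$.*

*Proof.* **Part (i).** Condition on $(\gamma_{-j},\eta)$. By (1), the density of $\gamma_j$ is $e^{\delta_jx}$ times an even function, where

$$\delta_j=\eta\,x_j^TY-\sum_{i\ne j}x_j^Tx_i\,\gamma_i .$$

Given $Z$ as well, $\gamma_j$ is normal with variance $1/Q_{jj}$ and mean $\delta_j^Z/Q_{jj}$, where

$$\delta_j^Z=\eta\,(Qm)_j-\sum_{i\ne j}Q_{ji}\gamma_i .$$

Proposition A4 bounds $E(1/Q_{jj}\mid\gamma_{-j},\eta)$ by a quantity that does not depend on the augmentation. Equality holds exactly when $\delta_j^Z=\delta_j$ almost surely, and this is the case for $Z=\tau$. Taking expectations gives the inequality. Both sides are finite, being at most $E\gamma_j^2$.

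Now suppose equality holds for every $j$, so that $\delta_j^Z=\delta_j$ almost surely. Since $\theta$ has a density given $Z$, the coefficients of these linear forms agree. That is, $Qm=X^TY$ and $Q=X^TX+\operatorname{diag}(T)$ for some $T=T(Z)\in\mathbb R^p$. By (2), the joint law of $(\theta,T)$ then has the form

$$\exp\Big\{\eta Y^TX\gamma-\tfrac12\|X\gamma\|^2-\tfrac12\sum_jt_j\gamma_j^2\Big\}\,\Lambda_\eta(dt)\,d\gamma\,d\eta$$

for some measures $\Lambda_\eta$.

The $\theta$-marginal of this law is $\pi$. For almost every $\eta$, this prescribes the Laplace transform of $\Lambda_\eta$ almost everywhere on $(0,\infty)^p$, and so determines $\Lambda_\eta$. The same reasoning applies to $\tau$, with $T_j=1/\tau_j$. Hence $(\theta,T)$ has the same law as $(\theta,(1/\tau_j)_j)$, and $K_T=K_\tau$. Since $T$ is a function of $Z$, Jensen's inequality in (4) gives $\langle f,K_Zf\rangle\ge\langle f,K_Tf\rangle$.

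**Part (ii).** Condition on $\eta$ only. By orthogonality, the density of $\gamma_j$ is $e^{\delta x}$ times an even function, with $\delta=\eta\,x_j^TY$. Given $Z$ as well, $\gamma_j\sim N(\eta m_j,(Q^{-1})_{jj})$. For $Z=\tau$ the mean equals $\delta$ times the variance. Proposition A4 gives

$$E\{(Q^{-1})_{jj}\mid\eta\}\le E\{(A_\tau^{-1})_{jj}\mid\eta\}.$$

Multiply by $\eta^{-2}$ and take expectations. Since $E(\beta_j\mid Z,\eta)=m_j(Z)$ does not depend on $\eta$, the result is $E\operatorname{var}(\beta_j\mid Z)\le E\operatorname{var}(\beta_j\mid\tau)$. $\square$

The convergence rate is governed by nonlinear functions, for which a different argument is needed.

**Theorem 5.** *Let $a>0$ and $X^TY=0$, and let $Z$ be a conjugate augmentation.*

*(i) If $w\in\mathbb R^p$ and $f\in L^2(\pi)$ is a nonconstant, nondecreasing function of $|w^T\gamma|$, then $\operatorname{ac}_Z(f)\ge\operatorname{ac}_\tau(f)$.*

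*(ii) If $X^TX$ is diagonal, then $\lambda(K_Z)\ge\lambda(K_\tau)$.*

*Proof.* **Part (i).** The idea is to bound a product of two conditional tail probabilities from below by a single conditional expectation. The mean of the latter is the same for every augmentation.

Fix $0<u\le v$ and let $\Psi(x)=\Pr(|N|>x)$. The density of $\min(|N|/u,|N'|/v)$ is

$$\sqrt{2/\pi}\,\big\{ue^{-u^2x^2/2}\Psi(vx)+ve^{-v^2x^2/2}\Psi(ux)\big\}.$$

Craig's formula [5] states that $\Psi(x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2t)}dt$ for $x\ge0$. So this density is a positive mixture of the functions $e^{-y^2x^2/2}$ with $y^2\ge u^2+v^2$. Equivalently, it is a mixture of the densities of $|N|/y$. The mixing law has a distribution function $G$ that vanishes on $(0,v]$, and $\Psi(ux)\Psi(vx)=\int\Psi(yx)\,dG(y)$. Taking $x=1/s$, we obtain

$$\Pr(s|N|>u)\Pr(s|N|>v)=EG(s|N|)\qquad\text{for all }s>0. \tag{8}$$

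Now let

$$\Delta(x,y)=1\{x>u,\,y>v\}+1\{x>v,\,y>u\}-G(x)-G(y).$$

If $\min(x,y)\le u$, both indicators vanish and $\Delta\le0$. If $\min(x,y)>u$, then

$$\Delta(x,y)=\big(1\{x>v\}-G(x)\big)+\big(1\{y>v\}-G(y)\big)\ge0.$$

Together with (8), this verifies the conditions of Proposition A3. Let $U=|w^T\gamma|$. Propositions A2 and A3 give

$$\Pr(U>u\mid Z)\Pr(U>v\mid Z)\ge E\{G(U)\mid Z\}.$$

Since $X^TY=0$, the law of $w^T\gamma$ given $\tau$ is a centred normal. So equality holds for $Z=\tau$, by (8). Taking expectations,

$$\langle1_{U>u},K_Z1_{U>v}\rangle\ge EG(U)=\langle1_{U>u},K_\tau1_{U>v}\rangle .$$

The operator $K_Z-K_\tau$ is self-adjoint and annihilates constants. Hence $\langle f,(K_Z-K_\tau)f\rangle\ge0$ whenever $f$ is a constant plus a nonnegative combination of such indicators. These functions are $L^2$-dense among the nondecreasing functions of $U$, which proves (i).

**Part (ii).** Here $\eta,(\gamma_1,\tau_1),\dots,(\gamma_p,\tau_p)$ are independent. So $K_\tau$ is the tensor product of the expectation over $\eta$ and the DA operators $K_j$ of the pairs $(\gamma_j,\tau_j)$. It follows that $\lambda(K_\tau)=\max_j\lambda(K_j)$.

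Each $K_j$ annihilates odd functions. Let $\mathcal M$ be the cone of mean-zero, nondecreasing $L^2$ functions of $|\gamma_j|$. Its span is dense among the even mean-zero functions. The law of $\gamma_j$ given $\tau_j$ is a centred normal whose variance increases with $\tau_j$. The law of $\tau_j$ given $\gamma_j$ increases with $|\gamma_j|$ in likelihood ratio order. Hence $K_j\mathcal M\subset\mathcal M$.

Let $f\in\mathcal M$ have spectral measure $\mu_f$ under $K_j$. Applying (i) to $K_j^if$ gives

$$\int_{[0,1]} t^{2i}\{t-\lambda(K_Z)\}\,\mu_f(dt)\le0\qquad\text{for all }i\ge0.$$

Letting $i\to\infty$ shows that $\mu_f$ has no mass above $\lambda(K_Z)$. By density, $\lambda(K_j)\le\lambda(K_Z)$. $\square$

## 5. Construction of a trace class sandwich chain

By Theorem 2, a trace class algorithm for $a\le1/2$ must lie outside the log-concave class. We now show that univariate updates suffice to build one. The Haar PX-DA chain of [22] rescales all of $\tau$ by a common factor. We instead update each coordinate separately, with $\theta$ integrated out. The posterior density of $\tau$ is

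$$
\omega(\tau)=\ell(\tau)\prod_jg(\tau_j),\qquad
\ell(\tau)\propto|M_\tau|^{-1/2}(2\xi+Y^TM_\tau^{-1}Y)^{-\nu/2},\qquad M_\tau=I+XD_\tau X^T.
$$

One iteration of the sandwich chain has three steps.

1. Sample $\tau$ given $\theta$.
2. Update $\tau_1,\dots,\tau_p$, and then $\tau_p,\dots,\tau_1$, from their full conditionals under $\omega$.
3. Sample $\theta$ given the new $\tau$.

Let $c=\max_j\|x_j\|^2$. Define $g_-(t)=(1+ct)^{-1/2}g(t)$, $g_+(t)=(1+ct)^{\nu/2}g(t)$ and $I_\pm=\int g_\pm$.

**Lemma 5.1.** *For every $a>0$, the sandwich chain is trace class and its convergence rate is at most $1-(I_-/I_+)^p$. This bound tends to $0$ as $a\to0$ with everything else fixed.*

*Proof.* Let $\tau^0$ be $\tau$ with its $j$th entry set to zero. Then $M_{\tau^0}\preceq M_\tau\preceq(1+c\tau_j)M_{\tau^0}$. The two matrices differ by a term of rank at most one, so $1\le|M_\tau|/|M_{\tau^0}|\le1+c\tau_j$. Hence

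$$(1+c\tau_j)^{-1/2}\le\ell(\tau)/\ell(\tau^0)\le(1+c\tau_j)^{\nu/2}.$$

It follows that $\omega(\tau)\ge\ell(0)\prod_jg_-(\tau_j)$, and that each full conditional density lies between $g_-/I_+$ and $g_+/I_-$.

Let $S$ be the operator of the forward sweep. Its transition density lies between $\prod_j\{g_-(\tau_j')/I_+\}$ and $\prod_j\{g_+(\tau_j')/I_-\}$. Since $\int g_+^2/g_-<\infty$, the operator $S$ is Hilbert–Schmidt on $L^2(\omega)$. So the sandwich operator $P^*SS^*P$ is trace class.

The lower bound gives a Doeblin condition with constant $(I_-/I_+)^p$ for $S$, and hence for $SS^*$. As $SS^*$ is self-adjoint, its norm on mean-zero functions is at most $1-(I_-/I_+)^p$. The same is then true of $P^*SS^*P$. Finally, $I_\pm\to1$ as $a\to0$. $\square$

## 6. Examples

### 6.1 Other augmentations

Adding imputed responses to $\tau$, as in orthogonal data augmentation [8], gives a conjugate augmentation. Writing $\pi_0$ as a mixture of uniform densities, as in [15], gives a log-concave one.

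There are also conjugate augmentations that do not merely add information to $\tau$. Take $p=2$, $T=\operatorname{diag}(t_1,t_2)$ and $e_\phi=(\cos\phi,\sin\phi)^T$. Rotation invariance gives

$$
\int_0^{2\pi}e^{-\{\gamma^TT\gamma+(e_\phi^TT^{1/2}\gamma)^2\}/2}\,d\phi=\int_0^{2\pi}e^{-(1+\cos^2\phi)\,\gamma^TT\gamma/2}\,d\phi .
$$

Average both sides over $(t_1,t_2)\in[1,2]^2$. The right side becomes a mixture of normals with diagonal precision, whose mixing density is bounded and supported in $[1,4]^2$. A small multiple of it can thus be removed from the usual representation of the prior and replaced by the left side, whose components are correlated. Multiplying by the likelihood gives a new conjugate augmentation, to which Theorems 3–5 apply.

### 6.2 Other targets

Theorem 1 does not involve the regression structure. It excludes trace class log-concave DA algorithms whenever a prior with a pole, such as the horseshoe [3], is combined with a positive continuous likelihood. Moreover, its proof uses log-concavity only through the finiteness of $h$ and inequality (5), where any fixed positive constant would do. So it also holds when the conditionals are affine images of one bounded density, such as a multivariate $t$ density.

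### 6.3 Discussion

As $a\to0$, we have $1-\rho(a)\sim a^2\operatorname{var}(\log|N|)=\pi^2a^2/8$. Theorem 3 gives the following approximate lower bounds, valid for every conjugate DA algorithm and every data set.

| Shape $a$ | 0.25 | 0.1 | 0.01 |
|---|---|---|---|
| Relaxation time bound $1/\{1-\rho(a)\}$ | 8 | 68 | 7970 |

If $a$ is of order $1/p$, even the log-concave class has relaxation time at least of order $p^2$. Effort spent on speeding up the sampler for small $a$ should therefore go into moves outside that class, such as those of Section 5. These require $2p$ non-standard univariate draws per iteration.

The optimality of $\tau$ holds for all data in Theorems 3 and 4(i). We have proved that it minimizes the convergence rate itself only under the conditions of Theorem 5(ii), and we make no such claim for general data.

## Appendix

**Proposition A1.** *If $U$ has a log-concave density on $\mathbb R$ and $0<r<1/2$, then*

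$$(E|U|^{-r})^2\ge\frac{1-2r}{1-2r+27r^2}\,E|U|^{-2r}.$$

*Proof.* Lovász and Simonovits [14] proved that, for log-concave $U$,

$$\Pr(|U|>tx)\le\Pr(|U|>x)^{(t+1)/2}\qquad(t\ge1,\ x>0).$$

Rescale so that $|U|$ has median $1$. Taking $x=1$ gives $\Pr(|U|>t)\le2^{-(t+1)/2}\le1/t$. Taking $x=1/t$ gives $\Pr(|U|\le1/t)\le1-2^{-2/(t+1)}\le2/t$.

Thus $W=\log|U|$ satisfies $\Pr(W>w)\le e^{-w}$ and $\Pr(|W|>w)\le3e^{-w}$ for $w\ge0$. Hence $Ee^{-rW}\ge1/(1+r)\ge2/3$, and

$$
\operatorname{var}e^{-rW}\le E(e^{r|W|}-1)^2\le3\int_0^\infty(e^{rw}-1)^2e^{-w}\,dw=\frac{6r^2}{(1-r)(1-2r)}\le\frac{12r^2}{1-2r}.
$$

So the variance of $|U|^{-r}$ is at most $27r^2/(1-2r)$ times its squared mean. $\square$

Let $\mathcal S$ be the class of bounded, strictly positive densities $\varphi$ on $(0,\infty)$ for which $y\mapsto\log\varphi(\sqrt y)$ is concave. This class is closed under changes of scale.

**Proposition A2.** *Let $\chi^2\sim\chi_k^2$ be independent of $N$, with $\chi>0$ and $k\ge1$. For all $\mu\in\mathbb R$ and $s>0$, the density of $|\mu\chi+sN|$ belongs to $\mathcal S$.*

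*Proof.* Take $s=1$. The density is bounded, and it equals $\sqrt{2/\pi}\,e^{-x^2/2}E\{e^{-\mu^2\chi^2/2}\cosh(\mu\chi x)\}$. Expanding $\cosh$ shows that it is proportional to

$$e^{-x^2/2}\,\Xi\Big(\frac{\mu^2x^2}{2(1+\mu^2)}\Big),\qquad\Xi(y)=\sum_{i\ge0}\frac{(k/2)_i}{(1/2)_i}\frac{y^i}{i!},$$

where $(\cdot)_i$ is the rising factorial. Now $\Xi'(y)/\Xi(y)$ is the mean of $(k+2i)/(1+2i)$ under weights proportional to the terms of the series. This function of $i$ is nonincreasing because $k\ge1$, and the weights increase stochastically with $y$. So $\Xi$ is log-concave. $\square$

The next result uses a sign-change argument of the kind familiar from sharp moment inequalities (see [7]), applied on each circle in the plane.

**Proposition A3.** *Let $\Delta$ be a symmetric measurable function on $(0,\infty)^2$ with $|\Delta(x,y)|\le C(1+x^{-\kappa}+y^{-\kappa})$ for some $0\le\kappa<1$. Suppose that*

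*(a) $E\Delta(s|N|,s|N'|)=0$ for all $s>0$;*

*(b) for each $R>0$ there is $t_R\in(0,\pi/4]$ such that $\Delta(R\cos t,R\sin t)$ is nonpositive for $0<t<t_R$ and nonnegative for $t_R<t<\pi/4$.*

*If $U,U'$ are independent with a common density $\varphi\in\mathcal S$, then $E\Delta(U,U')\ge0$.*

*Proof.* The growth condition makes all the integrals below absolutely convergent. Write $\Delta_R(t)=\Delta(R\cos t,R\sin t)$ and $J(R)=\int_0^{\pi/4}\Delta_R(t)\,dt$. By symmetry and (a), $\int_0^\infty J(R)Re^{-R^2/(2s^2)}dR=0$ for all $s$. Uniqueness of Laplace transforms gives $J=0$ almost everywhere.

Let $w_R(t)=\varphi(R\cos t)\varphi(R\sin t)$. As $t$ increases to $\pi/4$, the numbers $R^2\cos^2t$ and $R^2\sin^2t$ approach each other while their sum stays fixed. Since $\varphi\in\mathcal S$, the function $w_R$ is nondecreasing. By (b), for almost every $R$,

$$\int_0^{\pi/4}\Delta_R(t)w_R(t)\,dt=\int_0^{\pi/4}\Delta_R(t)\{w_R(t)-w_R(t_R)\}\,dt\ge0.$$

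Integrating against $2R\,dR$ completes the proof. $\square$

The last result combines an exponential identity with convexity, in the way that the second law is derived from Jarzynski's equality [11].

**Proposition A4.** *Suppose that $EU^2<\infty$, that the density of $U$ is $e^{\delta x}$ times an even function, and that $U\mid Z\sim N(\mu(Z),s^2(Z))$. Then $Es^2\le EU/\delta$ if $\delta\ne0$, and $Es^2\le EU^2$ if $\delta=0$. In both cases, equality holds if and only if $\mu=\delta s^2$ almost surely.*

*Proof.* If $\delta=0$, use $EU^2=E\mu^2+Es^2$. If $\delta\ne0$, the substitution $x\mapsto-x$ gives $Ee^{-2\delta U}=1$. Conditioning on $Z$ and using $e^y\ge1+y$, we get

$$1=Ee^{2\delta(\delta s^2-\mu)}\ge1+2\delta(\delta Es^2-EU).$$

Equality holds exactly when the exponent vanishes almost surely. $\square$
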